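# Exact basins of attraction for CDMA detection dynamics at heavy load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the three order parameters of dynamical replica theory decide the fate of the Gibbs sampler for CDMA detection. We answer this rigorously for binary spreading codes in the limit of few chips per user, $\alpha\to0$. The initial bit error rate is of order $\alpha/\log(1/\alpha)$, and the noise variance and temperature are at most of that order. Away from two explicit surfaces, a uniformly chosen state with given order parameters has one of three fates. It is corrected according to closed equations, it freezes for an exponentially long time, or it sets off an avalanche of errors. If the noise variance is of exactly this order, no detector can recover the signal from the state left by the avalanche, even when the initial state was easy to decode.

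## 1. Introduction

A code-division multiple access (CDMA) receiver has to separate the bits of many users who transmit at once. When users outnumber chips by enough, the equilibrium theory of this problem has a good and a poor solution [2], and the outcome of a local search depends on where it starts. Parallel detectors have been studied by density evolution [3] and by generating functionals [4]. For the sequential Gibbs sampler, Hatchett and Okada [1] used dynamical replica theory [5] to obtain an approximate flow for the overlap $M$ and the two parts $E$ and $F$ of the energy. They drew basins of attraction by launching this flow from various points.

Such a picture presumes that a point $(M,E,F)$ has a definite fate. The theory treats all states with the same order parameters, a *subshell*, as equally likely at all times, and this closure fails even in a solvable toy model [6]. In the current paper we start the true dynamics from the uniform distribution on a subshell and ask where it goes. At heavy load, near the signal, the question can be answered exactly. The basin of the good solution is an explicit region, within which the three parameter closure is exact. It is not determined by overlap and energy alone, and a continuum of frozen states lies beside it.

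Basins of metastable states have been studied in spherical spin glasses [7], where the Langevin dynamics from disorder dependent initial states is known rigorously [8]. Rigorous work on local search for detection includes mixing times [9] and exact recovery at signal-to-noise ratios of order $\log N$ [10]. The closest results concern sparse regression, since $k$ wrong bits among $N$ form a sparse vector. There, local search and low temperature chains on supports of fixed size have a threshold of order $k\log(N/k)$ measurements, located up to constant factors [11, 12]. Our whole diagram lies inside this constant factor window. The scale $\alpha/\log(1/\alpha)$ also governs the local entropy of the symmetric binary perceptron [13], whose Monte Carlo dynamics is studied non-rigorously in [14].

Several of our tools are borrowed. We count states by a second moment argument, truncated in the spirit of the flatness condition used in [12] and sharpened by concentration as in [16, 13]. We transfer first moment bounds to typical states as in [17]. The constant $1/8$ below comes from the Gaussian tail estimate familiar in correlation thresholding [15], and the last step in proving irreversibility is a sphere packing bound.

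## 2. Model definitions and order parameters at heavy load

We use the model of [1]. The signal $\sigma^0\in\{\pm1\}^N$ and the codes $\eta_1,\dots,\eta_N\in\{\pm1\}^p$ are independent and uniform, and $\alpha=p/N$. Write $\eta\sigma=\sum_i\sigma_i\eta_i$. The receiver sees $y=\eta\sigma^0+\nu$, where $\nu$ has independent centred Gaussian entries of variance $N/\beta_s$. The order parameters are

$$M=\frac1N\sum_i\sigma_i\sigma_i^0,\qquad E=\frac{|\eta\sigma|^2}{2N^2},\qquad F=\frac{y\cdot\eta\sigma}{N^2}.$$

The Hamiltonian is $H=N(E-F)$, and a spin flip that changes it by $\Delta H$ occurs at rate $1/(1+e^{\beta\Delta H})$.

We consider any sequence of systems with

$$L=\log\frac1\alpha\to\infty,\quad K=\frac pL\to\infty,\quad s_N=\frac{L}{4\alpha\beta_s}\to s,\quad \theta_N=\frac{L}{4\alpha\beta}\to\theta,\tag{1}$$

where $s,\theta\in[0,\infty)$. Maximum posterior marginal (MPM) decoding has $\theta=s$, and the zero temperature dynamics has $\theta=0$. *With high probability* (whp) means with probability $1-O(1/K)$ over the disorder, the initial state and the dynamics. We will often use

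$$\binom{N}{\lfloor xK\rfloor}=e^{p(x+o(1))},\qquad 2^{O(K)}=e^{o(p)},\qquad N=e^{o(p)}.$$

We identify a state with its set $S$ of wrong bits. Put $a_i=\sigma_i^0\eta_i$, $a_B=\sum_{i\in B}a_i$ and $\hat y=y/\sqrt N$. The residual is

$$r(S)=\tfrac12(y-\eta\sigma)=\sqrt{s_NK}\,z+a_S,$$

with $z$ a standard Gaussian vector. With $Y=|y|^2/N^2$, the rescaled order parameters $\omega(S)=(x(S),w(S),\varphi(S))$ are

$$x(S)=\frac{|S|}K=\frac{L(1-M)}{2\alpha},\qquad w(S)=\frac{|r|^2}{pK}=\frac{L(E-F+Y/2)}{2\alpha^2},\qquad \varphi(S)=\frac{\hat y\cdot r}{p\sqrt K}=\frac{\sqrt L\,(Y-F)}{2\alpha^{3/2}}.$$

Let $u_i(S)=a_i\cdot r(S)/p$. The *drive* on spin $i$ is $g_i=-\sigma_i\,\eta_i\cdot r/p$, which equals $u_i$ for $i\in S$ and $-u_i$ otherwise. Flipping spin $i$ changes $w$ by $(1-2g_i)/K$, and it occurs at rate

$$\Gamma(g_i)=\Big[1+\exp\big(L(\tfrac12-g_i)/\theta_N\big)\Big]^{-1}.$$

Now fix a point $\omega=(x,w,\varphi)$ with $x>0$ and $w>\varphi^2$. Its subshell is $\Omega_\delta=\{S:|\omega(S)-\omega|\le\delta\}$. Define $\lambda>0$ and $g$ by

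$$s\lambda^2+x\lambda+\varphi^2=w,\qquad g=\frac{w-s\lambda}{x},\tag{2}$$

and set

$$\mu=\frac{\big((\lambda-1)\sqrt s,\ \varphi\big)}{\sqrt x},\qquad I=\tfrac12\big(|\mu|^2+\lambda-1-\log\lambda\big),\qquad \Sigma=x-I.$$

We will see that $\Sigma$ is the entropy of the subshell per chip and that $g$ is the drive on a typical wrong bit. We call $\omega$ *admissible* if $\Sigma>0$.

For $0\le\rho\le1$ let

$$\lambda_\rho=1+\rho(\lambda-1),\qquad w_\rho=s\lambda_\rho^2+\rho x\lambda_\rho+\rho^2\varphi^2,\qquad \omega_\rho=(\rho x,w_\rho,\rho\varphi).$$

The critical energy is

$$w_c=\begin{cases}1/8,&\theta\le1/4,\\ \theta(1-2\theta),&1/4\le\theta\le1/2,\\ 0,&\theta\ge1/2.\end{cases}$$

**Theorem.** *Fix $s,\theta\ge0$, an admissible $\omega$ and $\varepsilon\in(0,1)$. There are $c,\delta_0>0$, depending only on these, with the following property. Fix $\delta\in(0,\delta_0)$ and start the Gibbs sampler from a uniform element of $\Omega_\delta$. Then along any sequence (1), whp:*

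*(a) Correction. If $w<w_c$ and $g>1/2$, then $|\omega(S(t))-\omega_{e^{-t}}|\le\varepsilon$ for all $t\le e^{cK}$.*

*(b) Freezing. If $w<w_c$ and $g<1/2$, then $S(t)$ differs from $S(0)$ in at most $\varepsilon K$ bits for all $t\le e^{cK}$.*

*(c) Avalanche. If $w>w_c$, then $x(S(t))\ge1/\varepsilon$ for all $t\in[\varepsilon,1/\varepsilon]$.*

*(d) Irreversibility. If $w>w_c$ and $s>0$, then any given detector $\hat\sigma(\eta,y,\sigma(t))$ makes more than $K/\varepsilon$ errors for all $t\in[\varepsilon,e^{K}]$. This includes $\hat\sigma=\sigma(t)$.*

The theorem also covers the usual thermodynamic limit. Given $\delta$, for every sufficiently small fixed $\alpha$, with $s_N=s$ and $\theta_N=\theta$, the failure probability vanishes as $N\to\infty$. Otherwise we could let $\alpha\to0$ with $N$ growing so fast that the bound $O(1/K)$ was violated. The times in (a), (b) and (d) are then exponential in $N$.

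## 3. Calculation of the structure of a subshell

By a Gram matrix we mean a matrix of inner products divided by $p$, and we compare matrices in operator norm. Put $X_B=a_B/\sqrt{|B|}$. The following two lemmas are proved in appendix A.

**Lemma 1.** *Fix $R,\delta>0$. Whp the Gram matrix of $(z,\hat y)$ is within $\delta$ of the identity, and for all $|B|\le RK$ that of $(a_i)_{i\in B}$ is within $C_0(\sqrt R+R)$ of the identity. Here $C_0$ is an absolute constant.*

We work on this event, for the finitely many values of $R$ that occur. In particular, sets of size $O(K)$ satisfy

$$|r(S)-r(S')|^2=O(p\,|S\triangle S'|),\qquad |\omega(S)-\omega(S')|=O\big(\sqrt{|S\triangle S'|/K}\big).\tag{3}$$

**Lemma 2.** *Let $B_1,\dots,B_m$ be disjoint deterministic sets with sizes of order $K$. The Gram matrix $G$ of $(z,\hat y,X_{B_1},\dots,X_{B_m})$ obeys a large deviation principle with speed $p$ and good rate function*

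$$\mathcal R(G)=\tfrac12\big(\operatorname{tr}G-\log\det G-m-2\big).$$

*Let $V_\ell\in\mathbb R^{m+2}$ collect the entries of these vectors at chip $\ell$, and let $\Theta=p^{-1}\sum_\ell|V_\ell|^2\mathbf 1(|V_\ell|>K^{1/5})$. For each positive definite $G_*$ there are $c',C>0$ such that, for all $\xi,\zeta>0$,*

$$\mathbb P(\|G-G_*\|\le\xi,\ \Theta\ge\zeta)\le e^{-p(\mathcal R(G_*)+c'\zeta-C\xi-o(1))}.\tag{4}$$

We use three properties of $\mathcal R$.

- It is invariant under orthogonal conjugation.
- Suppose a vector is appended whose components along and orthogonal to the span of the others have squared lengths $qp$ and $vp$. Then $\mathcal R$ increases by
$$\tfrac12(q+v-1-\log v).\tag{5}$$
- By the Hadamard–Fischer determinant inequality, principal submatrices satisfy
$$\mathcal R(G_{P\cup P'})\ge\mathcal R(G_P)+\mathcal R(G_{P'})-\mathcal R(G_{P\cap P'}).\tag{6}$$

Define

$$\bar g(\rho)=1+\frac{s(\lambda-1)}x+\rho\big(|\mu|^2+\lambda-1\big),\qquad Q(r)=\sum_\ell\big(|r_\ell|-K^{3/4}\big)_+^2 .$$

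Direct substitution gives $\bar g(1)=g$ and $dw_\rho/d\rho=x(2\bar g(\rho)-1)$. The function $Q$ measures how much of the residual sits on a few chips.

We call $S$ *$\zeta$-regular* if the following hold for every $T\subseteq S$, with $\rho=|T|/|S|$.

- **(R1)** $|\omega(T)-\omega_\rho|\le\zeta$, and all but $\zeta K$ indices $i\in S$ satisfy $|u_i(T)-\bar g(\rho)+\mathbf 1(i\notin T)|\le\zeta$.
- **(R2)** All but $\zeta K$ indices $j\notin S$ satisfy $-u_j(T)\le\sqrt{2w(T)}+\zeta$.
- **(R3)** $Q(r(S))\le\zeta pK$.

**Proposition 3.** *Let $\omega$ be admissible and $\zeta>0$. For each sufficiently small fixed $\delta$, whp $\big|p^{-1}\log|\Omega_\delta|-\Sigma\big|\le\zeta$ and a uniform element of $\Omega_\delta$ is $\zeta$-regular.*

The proof occupies the rest of this section.

### 3.1. The saddle point

Consider the Gram matrix of $(z,\hat y,X_S)$, and constrain its first $2\times2$ block to be the identity. Let $m_1,m_2$ be its other off-diagonal entries, and let $vp$ be the squared length of the part of $X_S$ orthogonal to $z$ and $\hat y$. In the limit (1), the condition $\omega(S)=\omega$ reads

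$$\sqrt x\,m_2=\varphi,\qquad(\sqrt s+\sqrt x\,m_1)^2+xv=w-\varphi^2 .$$

The rate is $\frac12(m_1^2+m_2^2+v-1-\log v)$. Subtract $(1-1/\lambda)/(2x)$ times the left side of the second constraint. The result is strictly convex in $(m_1,v)$, with minimum at $(\mu_1,\lambda)$, and this point satisfies the constraint by (2).

The constrained minimum is therefore $I$. It is attained only at the covariance matrix $G_*$ of $(Z_1,Z_2,U)$, where $U=\mu_1Z_1+\mu_2Z_2+\sqrt\lambda Z_3$ and the $Z_i$ are independent standard Gaussians.

Now split $S$ into $B$ and $S\setminus B$, with $b=|B|/|S|$. An orthogonal transformation takes $(X_B,X_{S\setminus B})$ to $X_S$ and one further vector. By (5), the constrained minimum for $(z,\hat y,X_B,X_{S\setminus B})$ is again $I$. It is attained only at the covariance matrix $G^b$ of

$$\big(Z_1,\ Z_2,\ \sqrt b\,U+\sqrt{1-b}\,Z_4,\ \sqrt{1-b}\,U-\sqrt b\,Z_4\big).$$

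The level sets of $\mathcal R$ are compact. Hence, when the constraints are relaxed by $O(\delta)$, the minimum tends to $I$ as $\delta\to0$. Moreover, for each $\xi>0$ there is $c_1>0$, independent of $b$, such that for small $\delta$

$$\mathcal R\ge I+c_1\quad\text{at distance at least }\xi\text{ from the minimiser.}\tag{7}$$

Markov's inequality now gives the upper bound on $|\Omega_\delta|$. It also shows that thin subshells with $\Sigma<0$ are empty whp.

### 3.2. The lower bound on the entropy

Fix small $\tau,\xi>0$. Call $S$ *homogeneous* if, for every $B\subset S$ with $b\in[\tau,1-\tau]$, the Gram matrix of $(z,\hat y,X_B,X_{S\setminus B})$ is within $\xi$ of $G^b$. Let $\mathcal Z$ count the homogeneous sets of size $k=\lfloor xK\rfloor$.

A given set has its Gram matrix in a small neighbourhood of $G_*$ with probability at least $e^{-p(I+o(1))}$. By (7) and a union bound over its $2^k$ subsets, a negligible part of this probability comes from inhomogeneous outcomes. Thus $\mathbb E\mathcal Z\ge e^{p(\Sigma-o(1))}$.

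There are $e^{p((2-b)x+o(1))}$ pairs $S,S'$ with $|S\cap S'|=bk$. The leading $3\times3$ block of $G^b$ has rate

$$I_b=\tfrac12\big(b|\mu|^2+\lambda_b-1-\log\lambda_b\big)\le bI,\tag{8}$$

by convexity. We bound the rate for both sets to be homogeneous, up to errors that vanish with $\xi$.

- If $b\in[\tau,1-\tau]$, apply (6) to the blocks $S\cap S'$, $S\setminus S'$ and $S'\setminus S$. The rate is at least $2I-I_b\ge(2-b)I$.
- If $b<\tau$, apply (6) to subsets of $S\setminus S'$ and $S'\setminus S$ of size $\lfloor(1-\tau)k\rfloor$. The rate is at least $2I_{1-\tau}$.
- If $b>1-\tau$, use $S$ alone. The rate is at least $I$.

Since $\Sigma>0$, for any $\chi>0$ we obtain $\mathbb E\mathcal Z^2\le e^{p(2\Sigma+\chi/2)}$ once $\tau$ and $\xi$ are small. The Paley–Zygmund inequality gives

$$\mathbb P\big(\mathcal Z\ge e^{p(\Sigma-\chi)}\big)\ge e^{-\chi p}.\tag{9}$$

In appendix B we deduce from (9) that, for all fixed $\delta,\chi>0$,

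$$|\Omega_\delta|\ge e^{p(\Sigma-\chi)}\quad\text{whp}.\tag{10}$$

### 3.3. The local fields

Take $\tau$ and $\xi$ small in terms of $\zeta$. We consider three possible defects of a set $S\in\Omega_\delta$.

1. It is not homogeneous.
2. For some $B\subset S$ with $b\in[\tau,1-\tau]$, and some $J\subset S^c$ of size $\lceil\zeta K\rceil$, the projection of $X_J$ on the span of $z,\hat y,X_B,X_{S\setminus B}$ has squared length at least $2\zeta(1+\xi)p$.
3. The triple $(z,\hat y,X_S)$ has $\Theta\ge\xi$.

On the event of lemma 1, the expected number of sets with a defect is at most $e^{p(\Sigma-c_2)}$, where $c_2>0$ does not depend on the small $\delta$. For the first defect this is (7). For the second, (5) adds at least $\zeta(1+\xi)$ to the rate, whereas the choice of $J$ adds only $\zeta$ to the entropy. For the third we use (4) very near $G_*$ and (7) elsewhere. By Markov's inequality and (10), whp a uniform element of $\Omega_\delta$ has no defect.

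Let $S$ have no defect, and let $\approx$ denote equality up to $O(\xi+\delta+\sqrt\tau)+o(1)$. Homogeneity and (3) give, for all $B\subseteq S$,

$$\frac{(a_B\cdot z,\ a_B\cdot\hat y)}{p\sqrt K}\approx b\sqrt x\,\mu,\qquad\frac{|a_B|^2}{pK}\approx bx+b^2x\big(|\mu|^2+\lambda-1\big).$$

Hence $\omega(T)\approx\omega_\rho$. From the identity

$$2a_B\cdot a_T=|a_{B\cup T}|^2+|a_{B\cap T}|^2-|a_{B\setminus T}|^2-|a_{T\setminus B}|^2$$

we also get

$$\frac1K\sum_{i\in B}\big[u_i(T)-\bar g(\rho)+\mathbf 1(i\notin T)\big]\approx0 .$$

Taking for $B$ the set where the bracket exceeds $\zeta$, and then the set where it is below $-\zeta$, proves (R1).

The vector $r(B)$ lies in the span appearing in the second defect. So the average of $-u_j(B)$ over any such $J$ is at most $\sqrt{2(1+\xi)w(B)}$. Every $T\subseteq S$ differs in at most $2\tau|S|$ elements from a set $B$ with $b\in[\tau,1-\tau]$. Replacing $B$ by $T$ changes the average by $O(\sqrt{\tau/\zeta})$ and changes $\sqrt w$ by $O(\sqrt\tau)$. This proves (R2).

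Finally, $|r_\ell|=O(\sqrt K\,|V_\ell|)$, so $Q(r(S))=O(pK\Theta)$. This proves (R3), and with it the proposition. ∎

## 4. Derivation of the flow below the critical energy

The rate at which correct bits are spoilt is governed by

$$\psi(w)=\sup_{0\le v\le1/\theta}\tfrac12(v-v^2w)=\begin{cases}1/(8w),&\theta\le2w,\\ (\theta-w)/(2\theta^2),&\theta>2w.\end{cases}$$

This function is decreasing. It exceeds $1$ for $w<w_c$ and is less than $1$ for $w>w_c$.

### 4.1. Thermal flips

Fix $\bar w\in(0,w_c)$ and $R,\gamma>0$. We claim that whp every $S$ with $|S|\le RK$ and $w(S)\le\bar w$ satisfies

$$\sum_{j\notin S}\Gamma(g_j)\,\mathbf 1(g_j\le\tfrac12-\gamma)\le K/L.\tag{11}$$

Choose $v<1/\theta$ with $(v-v^2\bar w)/2>1$. Eventually $\Gamma(g')\le e^{-vL(1/2-g')}$ for all $g'$. Given $z$ and $(a_i)_{i\in S}$, the terms in (11) are independent and at most $e^{-v\gamma L}$, and $\mathbb Ee^{vLg_j}\le e^{v^2L\bar w/2}$.

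The sum thus has mean at most $Ne^{-L(v-v^2\bar w)/2}=o(K/L)$. By Chernoff's bound it exceeds $K/L$ with probability at most $\exp(-e^{v\gamma L}K/(2L))$. This is small enough for a union bound over the $e^{O(p)}$ sets $S$.

### 4.2. Correction cannot stop half way

Suppose that $\omega$ is admissible, $w\le1/4$ and $g>1/2$. We show that $\bar g(\rho)>1/2$ on $[0,1]$. As $\bar g$ is affine, it is enough to treat $\rho=0$.

If $\bar g(0)\le1/2$, then $\lambda<1$ and $s/x\ge1/(2(1-\lambda))$, so $\mu_1^2\ge(1-\lambda)/2$. The identity $g=\lambda\bar g(0)+\mu_2^2$ gives $\mu_2^2>(1-\lambda)/2$. Therefore

$$x>I>-\tfrac12\log\lambda\ge\frac{1-\lambda}2,\qquad w=x\Big(g+\frac{s\lambda}x\Big)>\frac{x}{2(1-\lambda)}>\frac14,$$

a contradiction. In particular $w_\rho\le w$ in case (a).

### 4.3. Evolution of the errors

We now prove (a) and (b). Fix $\bar w\in(w,w_c)$. Since $w_c\le1/8$, we can choose $\gamma>0$ with $\sqrt{2\bar w}<\frac12-3\gamma$. We also require $|\bar g(\rho)-\frac12|>3\gamma$, for all $\rho$ in case (a) and for $\rho=1$ in case (b). Take $\kappa>0$ small and $\zeta=\kappa^2$. By proposition 3 we may assume that $S_0=S(0)$ is $\zeta$-regular.

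For a state $S$, put $T=S\cap S_0$ in case (a) and $T=S_0$ in case (b). Let $D=S\triangle T$, and suppose that $|D|\le\kappa K$. By (R1) and (3), both $w(T)$ and $w(S)$ are at most $\bar w$. Write

$$u_i(S)-u_i(T)=\mathbf 1(i\in S)-\mathbf 1(i\in T)+\epsilon_i .$$

For any $|B|\le\kappa K$, lemma 1 applied to $B\cup D$ gives $\sum_{i\in B}\epsilon_i^2=O(\kappa^2K)$. So only $O(\kappa^2K/\gamma^2)$ indices have $|\epsilon_i|>\gamma$. Combining this with (R1) and (R2), all but $\kappa K/100$ indices satisfy

$$|u_i(S)-\bar g(\rho)+\mathbf 1(i\notin S)|\le2\gamma\quad(i\in S_0),\qquad u_j(S)>\mathbf 1(j\in S)-\tfrac12+\gamma\quad(j\notin S_0).$$

Call $\sigma^0$ the target in case (a), and $\sigma(0)$ the target in case (b). Apart from the exceptional indices, spins that disagree with the target have drive above $\frac12+\gamma$, and each flips at rate $1-o(1)$. Those that agree with it have drive below $\frac12-\gamma$. Their total flip rate is $o(K)$, by (11) and $|S|=O(K)$.

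Let $n$ denote either $|D|$ or, in case (a), $|T|$. We have shown that, as long as $|D|\le\kappa K$,

$$n\to n+1\ \text{ at rate at most }\frac{\kappa K}{50},\qquad n\to n-1\ \text{ at a rate in }\Big[n-\frac{\kappa K}{50},\,n\Big].\tag{12}$$

The generator applied to $2^n$ is then non-positive for $n\ge\kappa K/2$, and at most $\kappa K2^{\kappa K/2}$ otherwise. Stop the process when $|D|$ exceeds $\kappa K$. By optional stopping, a count starting at or below $\kappa K/2$ exceeds $\kappa K$ within time $t$ with probability at most

$$(1+\kappa Kt)\,2^{-\kappa K/2}.\tag{13}$$

This is exponentially small for $t=e^{\kappa K/4}$. As $D$ is initially empty, whp $|D|\le\kappa K$ up to that time. This proves (b).

In case (a), (12) shows that $|T|/K$ has drift $-|T|/K$, with an error of at most $\kappa/25$. Its martingale part has variance $O(1/K)$ on bounded time intervals. Choose $t_1$ with $(x+1)e^{-t_1}\le\kappa/4$. By Doob's inequality, whp $|T|/K$ stays within $\kappa/4$ of $x(S_0)e^{-t}$ on $[0,t_1]$. From then on (13) keeps it at most $\kappa$.

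Thus $\rho=e^{-t}+O(\kappa)$ for all $t\le e^{\kappa K/4}$. By (R1) and (3), $\omega(S(t))=\omega_{e^{-t}}+O(\sqrt\kappa)$, which proves (a). ∎

## 5. Derivation of the flow above the critical energy

Above $w_c$, correct bits flip much faster than wrong bits are repaired. We will show that these flips remove almost no energy, so that the process sustains itself.

Fix $\underline w\in(w_c,w)$ and let $c_0=(1-\psi(\underline w))/3>0$. Let $A$ be a large constant, to be chosen below, and put $R=x+A+2$. By lemma 1, all sets with $|S|\le RK$ have $w(S)\le W=C_1R^2$, where $C_1$ depends only on $s$. Put

$$\gamma=\frac{w-\underline w}{8A},\qquad\chi=\min\Big(c_0,\frac{\gamma}{4W}\Big).$$

We take $\zeta\le1/64$ small in terms of all these constants, and then $\delta\le(w-\underline w)/2$ small enough for proposition 3. Call $S$ *active* if

$$|S|\le RK,\qquad\underline w\le w(S)\le W,\qquad Q(r(S))\le2\zeta pK.$$

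### 5.1. Flip rates in an active state

For active $S$ let $q=\mathbb E_a\Gamma(-a\cdot r(S)/p)$, where $a$ is a fresh uniform sign vector. We first show that

$$q\ge e^{-L(\psi(w(S))+\chi)},\qquad\text{and hence}\qquad Nq\ge pe^{2c_0L}.\tag{14}$$

We use Kolmogorov's lower bound [18, lemma 8.1]. For each $\xi>0$, a sum of independent centred variables, each bounded by $h$ and with total variance $v$, exceeds $t$ with probability at least $e^{-(1+\xi)t^2/2v}$, provided $t^2/v$ is large enough and $th/v$ is small enough.

Chips with $|r_\ell|>2K^{3/4}$ contribute at most $4Q\le8\zeta pK$ to $|r|^2$. Their contribution to $-a\cdot r$ is non-negative with probability at least $1/2$. To the other chips we apply Kolmogorov's bound with $t=up$, where $u=\min(1/2,w(S)/\theta)$. Here $t^2/v$ is of order $L$ and $th/v=O(K^{-1/4})$.

Since $\Gamma$ is increasing, the exponent of $1/q$ is at most $L[u^2/(2w(S))+(\frac12-u)/\theta+\chi]$ for small $\zeta$ and $\xi$. The second term is absent when $u=1/2$. The first two terms add up to $\psi(w(S))$, which proves (14).

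Let $v_j=a_j\cdot\nabla Q(r)/p$. We claim that whp every active $S$ satisfies

$$\sum_{j\notin S}\Gamma(g_j)\ge\frac{Nq}2,\qquad\#\{j\notin S:g_j>\tfrac12+\gamma\}\le\frac{Nq}L,\qquad\sum_{j\notin S}\Gamma(g_j)v_j\le\frac{5Nq}L.\tag{15}$$

Condition on $z$ and $(a_i)_{i\in S}$. The first inequality follows from Chernoff's bound. So does the second, because Hoeffding's inequality and $\psi(w)\le1/(8w)$ give

$$\mathbb P(g_j>\tfrac12+\gamma)\le e^{-L(1/2+\gamma)^2/(2w(S))}\le qe^{-\chi L}.$$

For the third, put $Y_j=\Gamma(g_j)v_j$. The rate $\Gamma(g_j)$ is non-increasing in each $a_{j\ell}r_\ell$, and $\partial_\ell Q$ has the sign of $r_\ell$ or vanishes. Hence $\mathbb EY_j\le0$. Also $|\nabla Q|^2=4Q$, so $\mathbb P(|v_j|>t)\le2e^{-4Lt^2}$. Splitting at $|v_j|=1$ and using $q\ge e^{-L}$ gives $\mathbb E[Y_j^2e^{|Y_j|}]\le4q$. Therefore $\mathbb Ee^{Y_j/L}\le e^{4q/L^2}$, and Markov's inequality applies.

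Each of the three inequalities fails with probability at most $e^{-Nq/L^2}$. By (14), a union bound over the $e^{O(p)}$ sets proves the claim.

### 5.2. Evolution of the avalanche

Consider the next flip from an active state. By (14) and (15), each individual spin is chosen with probability at most

$$e^{-c_0L}/p.\tag{16}$$

The probability that the flip repairs an error, or has drive above $\frac12+\gamma$, is $o(1)$.

The variables $g_i$ and $v_i$ of the chosen spin have bounded second moments. Indeed $|r|^2$ and $|\nabla Q|^2$ are $O(pK)$, so by lemma 1 the $\lfloor K\rfloor$ largest values of $g_i^2$, or of $v_i^2$, sum to $O(K)$. By (16) these contribute $O(1)$, and all remaining values are $O(1)$. By the Cauchy–Schwarz inequality, events of probability $o(1)$ contribute $o(1)$ to the means of $g_i$ and $v_i$.

It follows that the increment $1-2g_i$ of $Kw$ has mean at least $-2\gamma-o(1)$. For $Q$, Taylor's formula gives

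$$Q(r\pm a_i)-Q(r)\le\pm pv_i+\#\{\ell:|r_\ell|>K^{3/4}-1\}=p\,(\pm v_i+o(1)),$$

where the minus sign corresponds to a repair. By (15), $\pm v_i$ has mean at most $o(1)$.

Now follow $n=\lfloor AK\rfloor$ flips from a $\zeta$-regular initial state, stopping if an inactive state is reached. By Doob's inequality, whp $w$ falls by at most $3\gamma A$ and $Q$ rises by at most $\zeta pK$ at any stage. All these states are therefore active.

By Chebyshev's inequality, whp at most $n/4$ of the flips are repairs. The time $t_*$ of the last flip is dominated by a sum of $n$ independent exponential variables of rate $pe^{c_0L}$, so whp $t_*\le\varepsilon$.

At time $t_*$ there are at least $n/2$ errors. The spins are updated by independent clocks of rate one. So whp at least $ne^{-1/\varepsilon}/4$ of these errors are not touched for a further time $1/\varepsilon$. For large $A$ this proves (c). ∎

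### 5.3. Loss of the signal

Let $\mathcal E$ be the event that lemma 1 and (15) hold, that the first $n$ flips are all made from active states, and that at most $n/4$ of them are repairs. We have shown that $\mathcal E$ holds whp.

Fix the disorder, the initial set $S_0$ and a possible value $S'$ of $S(t_*)$ on $\mathcal E$. Then $n/2\le|S'\triangle S_0|\le n$. To arrive at $S'$, at least $n/2$ of the flips must fall in $S'\triangle S_0$. By (16), each does so with conditional probability at most $e^{-c_0L}$. The probability of arriving at $S'$ is thus at most $2^ne^{-c_0Ln/2}$. Averaging over $S_0$ gives

$$\mathbb P\big(\mathcal E,\ \sigma(t_*)=\sigma'\ \big|\ \sigma^0,\eta,y\big)\le e^{-c_0Ap/3}\,\mathbf 1\big(|y-\eta\sigma'|^2\le4WpK\big).\tag{17}$$

Apply the detector to each of the first $\lfloor e^p\rfloor$ states visited from time $t_*$ on. Since $Ne^K=e^{o(p)}$, whp these include all states visited in $[t_*,e^K]$. By the strong Markov property, the law of the resulting list depends only on $(\eta,y,\sigma(t_*))$.

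Let $h(\sigma^0;\eta,y,\sigma')$ be the probability that the list contains a word within $K/\varepsilon$ bits of $\sigma^0$. Counting Hamming balls gives

$$\sum_{\sigma^0}h(\sigma^0;\eta,y,\sigma')\le e^{p(1+1/\varepsilon+o(1))}.$$

The density of $y$ given $(\sigma^0,\eta)$ is at most $(8\pi s_NK)^{-p/2}$. The ball in (17) has volume at most $(8\pi eWK)^{p/2}$. We multiply (17) by $h$ and by this density bound, sum over $\sigma^0$, and integrate over $y$. The remaining sum over $\sigma'$ cancels the prior $2^{-N}$. The probability that $\mathcal E$ holds and the list succeeds is therefore at most

$$\exp\Big(p\Big[-\frac{c_0A}3+\frac12\log\frac{eW}s+1+\frac1\varepsilon+o(1)\Big]\Big).$$

As $W=O(A^2)$ and $c_0$ does not depend on $A$, this is at most $e^{-p}$ for large $A$. This proves (d). ∎

## 6. Order parameter flow and basins of attraction

Up to its boundary, the basin of the good solution is the region

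$$\Sigma>0,\qquad w<w_c,\qquad w-s\lambda>x/2.$$

It is non-empty exactly when $s<w_c$. For MPM decoding this means $s<1/8$, that is, $\beta_s>2L/\alpha$ to leading order. Inside the basin, the trajectory $\omega_{e^{-t}}$ solves

$$\frac{dx}{dt}=-x,\qquad\frac{d\varphi}{dt}=-\varphi,\qquad\frac{dw}{dt}=x-2w+2s\,\lambda(x,w,\varphi).$$

The trajectory stays in the basin, by section 4.2 and because its entropy $\rho x-I_\rho$ is at least $\rho\Sigma$ by (8). So if at any fixed time we replace the state by a uniform element of the subshell it has reached, the limiting future is unchanged. This is the closure assumed in dynamical replica theory.

We draw three further consequences.

**Overlap and energy do not determine the fate.** Take $s=\theta=0.1$, $x=0.1$ and $w=0.12$. For $\varphi=0$ we find $g\approx0.496$ and $\Sigma\approx0.029$, so the state freezes. For $\varphi=0.05$ we find $g\approx0.506$ and $\Sigma\approx0.011$, so it is corrected. The splitting of the energy into $E$ and $F$, introduced in [1] to improve an approximation, is thus needed to describe the basin.

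**A better initial state can have a worse fate.** For $s=\theta=\varphi=0$ we have the following values.

| $x$ | $w$ | $g$ | $\Sigma$ | fate |
|---|---|---|---|---|
| 0.20 | 0.12 | 0.600 | 0.145 | corrected |
| 0.15 | 0.07 | 0.467 | 0.036 | frozen |
| 0.14 | 0.14 | 1 | 0.140 | avalanche |

The frozen state has both fewer errors and lower energy than the corrected one. This makes precise the observation in [1] that closeness in the energy–overlap plane is a poor predictor of the flow.

**The sampler can destroy a decodable state.** Suppose that $g>\sqrt{2w}$. The receiver can compute all the drives and flip at once those spins with $g_i>(g+\sqrt{2w})/2$. By (R1) and (R2), this leaves at most $2\zeta K$ errors.

On the subshell of largest entropy at given $x$ we have $\lambda=1$, $\varphi=0$, $w=x+s$ and $g=1$. So for $s>0$ and $1/8<x+s<1/2$, one parallel step removes all but an arbitrarily small fraction of the errors. By (d), if the Gibbs sampler is first run for any fixed positive time, at any $\theta$, then no detector can do so.

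## 7. Conclusions

At heavy load, the three order parameters of [1] decide the fate of a typical state of a subshell near the signal. The basin of the good solution has two boundaries. At $w=w_c$ the correct bits become unstable, and at $g=1/2$ the wrong bits become stable. Beyond the second boundary lies an open set of subshells that reach neither attractor for an exponentially long time. Beyond the first, when $s>0$, the sampler erases the information that made its initial state useful.

We have not treated the boundaries themselves, or determined where an avalanche ends. When $s=0$ we have excluded a return from the avalanche only for bounded times. Our initial states presuppose side information, and the random and conventional demodulator states lie outside the window we study. It would be interesting to know whether the frozen region persists at moderate load, and whether it accounts for the stalling seen in the simulations of [1].

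## Appendix A. Estimates on Gram matrices

*Proof of lemma 1.* The statement on $(z,\hat y)$ follows from Chebyshev's inequality.

For a $p\times m$ matrix of independent signs, the Gram matrix of the columns is within $C\max(d,d^2)$ of the identity with probability at least $1-2e^{-t^2}$, where $d=(\sqrt m+t)/\sqrt p$ [19, theorem 4.6.1]. Take $t^2=2Rp$ and sum over the $e^{p(R+o(1))}$ sets of size $\lfloor RK\rfloor$. ∎

*Proof of lemma 2.* The $V_\ell$ are independent and identically distributed. Let $B_0$ be the complement of $B_1\cup\dots\cup B_m$. Then $V_\ell$ is the image of the chip-$\ell$ entries of $(z,X_{B_0},X_{B_1},\dots,X_{B_m})$ under a matrix tending to the identity. Hence $V_\ell$ converges in law to a standard Gaussian vector, and $\mathbb Ee^{v\cdot V_\ell}\le e^{(1+o(1))|v|^2/2}$ uniformly in $v$.

Integrating this bound over a Gaussian $v$ shows that $\mathbb Ee^{t|V_\ell|^2}$ stays bounded for each $t<1/2$. By uniform integrability, for symmetric $\Lambda\prec\frac12\mathrm{Id}$,

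$$\mathbb E\exp(V_\ell^{\mathsf T}\Lambda V_\ell)\to\det(\mathrm{Id}-2\Lambda)^{-1/2}.$$

For other $\Lambda$ the limit is infinite, by Fatou's lemma. The logarithm of the limit is lower semicontinuous and essentially smooth, and its Legendre transform is $\mathcal R$. The Gärtner–Ellis theorem [20, theorem 2.3.6] gives the large deviation principle. It holds for every choice of block sizes, so its bounds are uniform over sizes between fixed positive multiples of $K$.

For (4), take $\Lambda=\frac12(\mathrm{Id}-G_*^{-1})$ and $c'>0$ with $\Lambda+c'\,\mathrm{Id}\prec\frac12\mathrm{Id}$. Adding $c'|V_\ell|^2\mathbf 1(|V_\ell|>K^{1/5})$ to the exponent does not change the limit above, again by uniform integrability. Markov's inequality for $\exp(p\operatorname{tr}\Lambda G+pc'\Theta)$ gives (4). ∎

## Appendix B. Concentration of the subshell entropy

We deduce (10) from (9). Let $\mathcal A\subset\mathbb R^{3p}$ be the compact set of triples with Gram matrix $G_*$, and let $d(S)$ be the Euclidean distance from $(z,\hat y,X_S)$ to $\mathcal A$. Choose $\vartheta>0$ so small that $|S|=k$ and $d(S)^2<\vartheta p$ imply $S\in\Omega_\delta$. Define

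$$\Phi=\log\sum_{|S|=k}\exp\Big(-\frac{x+1}\vartheta\min\big(d(S)^2,\vartheta p\big)\Big).$$

Then eventually $e^\Phi\le|\Omega_\delta|+1$.

Reversing the sign $a_{i\ell}$ moves the triple by a vector $h_{i\ell}$. This vector has an entry of size $2/\sqrt N$ in $\hat y_\ell$ and, if $i\in S$, an entry of size $2/\sqrt k$ in $X_{S,\ell}$.

If $d(S)^2\ge\vartheta p$, the truncated squared distance cannot increase. Otherwise let $\Delta$ be the displacement of the triple from a nearest point of $\mathcal A$. The increase is then at most $2|\Delta\cdot h_{i\ell}|+|h_{i\ell}|^2$, and

$$\sum_{i,\ell}(\Delta\cdot h_{i\ell})^2\le8\vartheta p,\qquad\sum_{i,\ell}|h_{i\ell}|^4=O(p/k).$$

Let $\Phi^{i\ell}$ be the value of $\Phi$ after the reversal. By Jensen's inequality, $\Phi-\Phi^{i\ell}$ is at most $(x+1)/\vartheta$ times the average increase under the weights defining $\Phi$. Also, $\Phi$ is $O(\sqrt p)$-Lipschitz in $z$. Therefore

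$$\sum_{i,\ell}(\Phi-\Phi^{i\ell})_+^2+|\nabla_z\Phi|^2\le Cp,$$

with $C$ depending only on $x$ and $\vartheta$. For a function of independent signs and Gaussians, such a bound implies

$$\operatorname{Var}\Phi\le Cp,\qquad\mathbb P(\Phi\ge\mathbb E\Phi+t)\le e^{-t^2/(2Cp)},$$

by the tensorised Poincaré and logarithmic Sobolev inequalities [21, chapters 3 and 5].

A homogeneous set has its Gram matrix $G$ within $\xi$ of $G_*$. Multiplying its triple by $G^{-1/2}G_*^{1/2}$ shows that $d(S)^2=O(\xi^2p)$. So (9), with $\xi$ small, gives $\mathbb P(\Phi\ge p(\Sigma-2\chi))\ge e^{-\chi p}$.

Comparison with the upper tail yields $\mathbb E\Phi\ge p(\Sigma-2\chi-\sqrt{2C\chi})$. Since $\chi$ is arbitrary, $\mathbb E\Phi\ge p(\Sigma-o(1))$. Chebyshev's inequality now gives (10). ∎

## References

[1] Hatchett J P L and Okada M 2005 Dynamical replica theoretic analysis of CDMA detection dynamics, arXiv:cond-mat/0512036

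[2] Tanaka T 2002 *IEEE Trans. Inf. Theory* **48** 2888

[3] Tanaka T and Okada M 2005 *IEEE Trans. Inf. Theory* **51** 700

[4] Mimura K and Okada M 2005 Generating functional analysis of CDMA detection dynamics, arXiv:cond-mat/0507440

[5] Laughton S N, Coolen A C C and Sherrington D 1996 *J. Phys. A* **29** 763

[6] Coolen A C C and Franz S 1994 Closure of macroscopic laws in disordered spin systems: a toy model, arXiv:cond-mat/9406082

[7] Barrat A and Franz S 1997 Basins of attraction of metastable states of the spherical $p$-spin model, arXiv:cond-mat/9708154

[8] Dembo A and Subag E 2019 Dynamics for spherical spin glasses: disorder dependent initial conditions, arXiv:1908.01126

[9] Hassibi B, Hansen M, Dimakis A G, Alshamary H A J and Xu W 2013 Optimized Markov chain Monte Carlo for signal detection in MIMO systems, arXiv:1310.7305

[10] Papailiopoulos D 2026 Polynomial-time MIMO detection at the maximum-likelihood threshold, arXiv:2609.19405

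[11] Gamarnik D and Zadik I 2022 *Ann. Statist.* **50** 880

[12] Chen Z, Sheehan C and Zadik I 2024 On the low-temperature MCMC threshold, arXiv:2408.00746

[13] Barbier D, El Alaoui A, Krzakala F and Zdeborová L 2023 On the atypical solutions of the symmetric binary perceptron, arXiv:2310.02850

[14] Barbier D 2024 How to escape atypical regions in the symmetric binary perceptron, arXiv:2408.04479

[15] Fletcher A K, Rangan S and Goyal V K 2009 *IEEE Trans. Inf. Theory* **55** 5758

[16] Frieze A M 1990 *Discrete Math.* **81** 171

[17] Achlioptas D and Coja-Oghlan A 2008 Algorithmic barriers from phase transitions, *Proc. 49th IEEE FOCS* 793

[18] Ledoux M and Talagrand M 1991 *Probability in Banach Spaces* (Springer)

[19] Vershynin R 2018 *High-Dimensional Probability* (Cambridge University Press)

[20] Dembo A and Zeitouni O 1998 *Large Deviations Techniques and Applications* 2nd edn (Springer)

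[21] Boucheron S, Lugosi G and Massart P 2013 *Concentration Inequalities* (Oxford University Press)
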